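\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}
\numberwithin{equation}{section}
\allowdisplaybreaks

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{notation}[theorem]{Notation}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\p}{\partial}
\newcommand{\eps}{\varepsilon}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cN}{\mathcal{N}}

\begin{document}

\title{Equilibrium, uniqueness and collusion in a singular stochastic game\\ between renewable power producers who observe only the price}
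\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider the game of irreversible installation introduced by Awerkin and Vargiolu and studied by Pagliarani, Pesce and Vargiolu, in which total capacity lowers the mean of an Ornstein--Uhlenbeck electricity price. In our formulation $N$ producers have equal quotas, use pure strategies, and observe the price but not each other's capacity.

We first construct a strategy profile from one scalar differential equation: the smallest producers catch up, and then all install together. It is a Nash equilibrium for all parameters if the initial capacities are equal. If they are not, it is an equilibrium under an explicit inequality, which cannot be dropped. We then prove that, for weak price impact, it is the only equilibrium among all functionals of the price path, with no structural assumption.

Uniqueness fails when mean reversion is fast relative to discounting. For equal initial capacities in an explicit range below the Cournot level we construct collusive trigger-price equilibria, which are asymptotically Pareto optimal if the producers start at the cartel capacity. Finally, we show that the free-boundary HJB system proposed for two producers with observed capacities has no regular solution for any positive price impact.
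\end{abstract}

{\small\tableofcontents}

\section{Introduction}

A large producer who installs photovoltaic panels takes an irreversible decision and lowers the price at which all producers will later sell. With several such producers, installation becomes a stochastic game with monotone singular controls. One would like to know when each of them installs, whether the model determines this uniquely, and whether they can tacitly agree to hold capacity back.

Koch and Vargiolu \cite{KV} solved the problem of one producer whose capacity, bounded by $\theta$, lowers the long-term mean of an Ornstein--Uhlenbeck (OU) price. Awerkin and Vargiolu \cite{AV} formulated the game and studied its Nash equilibria without price impact. Pagliarani, Pesce and Vargiolu \cite{PPV} treated two producers with price impact. Guided by a one-step game, they postulated what they call the \emph{$F$-structure}: the smaller producer installs along a free boundary until it catches up, and then both install together up to $\theta/2$. They proved that a regular solution of the corresponding HJB system yields an equilibrium, and they derived three smooth-fit equations. They left open whether a solution exists, and the structure itself remained an assumption.

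In this model an installation changes only the \emph{drift} of the price. By Girsanov's theorem, a producer who watches the price can therefore never be certain that a rival has deviated. We take this as our starting point. We let strategies be arbitrary non-anticipating functionals of the price path, and we give each of $N$ producers the quota $\theta/N$. Every strategy profile then has a unique outcome in law. Our results are the following.
\begin{itemize}
\item[(i)] \emph{Existence} (Theorem \ref{th:exist}). For all parameters, a scalar differential equation has a unique solution $F$, which is increasing. The associated profile is a Nash equilibrium whenever the initial capacities are equal. For unequal capacities it is an equilibrium under an explicit inequality. Near the diagonal this inequality is sharp, except possibly for the case of equality.
\item[(ii)] \emph{Uniqueness} (Theorem \ref{th:unique}). Suppose that the largest possible price impact is small compared with the stationary standard deviation of the price, below a threshold that does not depend on $N$. Then this profile is the only Nash equilibrium, from every initial state. No symmetry, Markov property or threshold form is assumed.
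\item[(iii)] \emph{Collusion} (Theorem \ref{th:collusion}). Suppose that the producers start from equal capacities, in an explicit range below the quota and the Cournot level. If mean reversion is fast enough relative to discounting, there are other exact equilibria, in which expansion is postponed until the price reaches an extreme value. Starting from the cartel capacity, they are asymptotically Pareto optimal.
\item[(iv)] \emph{The HJB system} (Section \ref{sec:hjb}). For $N=2$ our construction solves the three smooth-fit equations of \cite{PPV} where the capacities are distinct and below $\theta/2$. Their full variational system, however, has no regular solution for any positive price impact.
\end{itemize}
The equilibrium in (i) and (ii) works as follows.
\begin{itemize}
\item[-] After a possible lump at time zero, capacity is installed only when the price sets a new record.
\item[-] At such times the producers with the least capacity raise it to $F^{-1}(\text{record})$, and the others wait.
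\item[-] Once all capacities are equal they grow together until the quota is reached.
\end{itemize}
This is the behaviour described in \cite{PPV}. By (ii), it is forced by the equilibrium conditions when the impact is weak. By (i) and (iii), it need not be an equilibrium, nor the only one, in other regimes.

Explicit equilibria of nonzero-sum singular control games are known in few cases, see for instance \cite{DF,GX}. For irreversible investment, much of the literature concerns open-loop strategies, which are functionals of an exogenous noise \cite{Gr,St1,Di}. Back and Paulsen \cite{BP} explained the difficulties that arise when firms react to each other's capital, and Steg \cite{St2} constructed a continuum of Markov perfect equilibria with observed capital and instantaneous price impact. Our strategies are closed-loop, since a deviation moves the price and hence the rivals' future installations. In this respect the model is a noisy and irreversible relative of the sticky-price game of Fershtman and Kamien \cite{FK}. We do not know of an earlier uniqueness theorem for an investment game of this kind over all path-dependent feedback strategies.

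The weak formulation, and the description of incentives by martingale representation, are those used by Sannikov \cite{Sa} for games with imperfect public monitoring. The strategies in (iii) are trigger-price strategies in the spirit of Green and Porter \cite{GP}, and they exploit the power of Gaussian tail tests noted by Mirrlees \cite{Mi}. Sannikov and Skrzypacz \cite{SS} proved that Brownian price information cannot sustain collusion in a duopoly where output can be adjusted quickly, also when the price is mean reverting. Here producers can also act at any instant, but a deviation cannot be undone and keeps producing evidence. The general idea that inflexibility helps monitoring goes back to Abreu, Milgrom and Pearce \cite{AMP}.

We do not treat mixed strategies. We also leave open the existence of equilibria from unequal capacities when the inequality in (i) fails, and the exact range of parameters for which uniqueness holds.

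Section \ref{sec:model} sets up the game. Section \ref{sec:exist} constructs the free boundary and proves the verification result. Sections \ref{sec:unique} and \ref{sec:collusion} deal with uniqueness and collusion. Section \ref{sec:hjb} returns to the HJB system of \cite{PPV}.

\section{A market with $N$ players}\label{sec:model}

Let $N\ge2$. Producer $i$ has a nondecreasing capacity $Y^i$ with $Y^i_{0-}=y_i<\theta/N$ and $Y^i\le\theta/N$. Write $\bar Y=\sum_iY^i$. The price and the profits are
\[
dX_t=k(\mu-\beta\bar Y_t-X_t)\,dt+\sigma\,dW_t,\qquad
\mathcal S_i=\E\Big[\int_0^\infty e^{-\rho t}X_tY^i_t\,dt-c\int_{[0,\infty)}e^{-\rho t}\,dY^i_t\Big],
\]
with $k,\sigma,\beta,\rho>0$, $c\ge0$ and $\mu\in\R$. Integration by parts gives $\mathcal S_i=cy_i+\E\int_0^\infty e^{-\rho t}(X_t-\rho c)Y^i_t\,dt$.

Let $\varsigma=\sigma/\sqrt{2k}$. We replace $t$, $X$ and $Y^i$ by $kt$, $(X-\rho c)/\varsigma$ and $\beta Y^i/\varsigma$, and set
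\[
a=\frac\rho k,\qquad b=\frac1a,\qquad \kappa=\frac{\rho c-\mu}{\varsigma},\qquad q=\frac{\beta\theta}{N\varsigma}.
\]
Up to an increasing affine change of each payoff, the game becomes
\begin{equation}\label{eq:model}
dX_t=-(X_t+\kappa+\bar Y_t)\,dt+\sqrt2\,dW_t,\quad X_0=x_0,\qquad
J_i=(a+1)\,\E\int_0^\infty e^{-at}X_tY^i_t\,dt,
\end{equation}
with $y_i\le Y^i\le q$. We use these units from now on, and we label the players so that $0\le y_1\le\dots\le y_N<q$. If total capacity stays at $Q$ forever, one unit of capacity is worth
\[
P(x,Q):=x-b(\kappa+Q).
\]

\subsection{Problem formulation}

A \emph{control} for Player $i$ is a right-continuous nondecreasing process with values in $[y_i,q]$, adapted to a filtration for which $W$ is a Brownian motion. For any controls, $X$ stays within distance $Nq$ of an OU process driven by $W$. Hence $X$ is a.s.\ unbounded above, and
\begin{equation}\label{eq:moment}
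\sup_{n\ge0}\E\Big[\sup_{n\le t\le n+1}X_t^2\Big]\le C,
\end{equation}
with $C$ independent of $a$ and of the controls. We use \eqref{eq:moment} without comment to remove localizations and terms at infinity.

\begin{definition}[Strategy and Nash equilibrium]\label{def:nash}
Let $X$ be the coordinate process on $C([0,\infty))$ and $(\cF_t)$ its right-continuous filtration. A \emph{strategy} for Player $i$ is an $(\cF_t)$-adapted, right-continuous, nondecreasing process with values in $[y_i,q]$. For a profile $Y=(Y^1,\dots,Y^N)$, let $\Pb^Y$ be the law under which $X_0=x_0$ and the process $W$ defined by \eqref{eq:model} is a Brownian motion. The payoff $J_i(Y)$ is computed under $\Pb^Y$. The profile is a \emph{Nash equilibrium} if no Player $i$ can increase $J_i$ by changing only $Y^i$.
\end{definition}

By Girsanov's theorem $\Pb^Y$ exists and is unique, and all these laws are equivalent on each $\cF_t$. Moreover, $W$ has the martingale representation property under $\Pb^Y$.

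\begin{remark}[Quotas and the common cap]\label{rem:cap}
In \cite[Definition 2.4]{PPV} the constraint is $\bar Y\le Nq$, and a deviator may use any control that respects it, given the rival's feedback rule. In the equilibria of Theorem \ref{th:exist} each rival reaches $q$ a.s.\ after any deviation, because $X$ is unbounded above. The admissible deviations are then exactly the controls with $Y^i\le q$, and our verification covers all of them. The feedback rules are Lipschitz functionals of the path, so the closed-loop equation is strongly well posed. For $N=2$ these profiles are therefore also equilibria in the sense of \cite{PPV}, at the given initial state. A game in which a deviator may seize a rival's share is a different game.
\end{remark}

\section{The record equilibrium}\label{sec:exist}

\subsection{The free-boundary equation}

\begin{notation}
Let $\psi(u)=\int_0^\infty s^{a-1}e^{-s^2/2+us}\,ds$, the increasing positive solution of $\psi''=u\psi'+a\psi$. For $j\ge0$ set
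\[
\ell_j=\frac{\psi^{(j+1)}}{\psi^{(j)}},\qquad \delta_j=\ell_{j+1}-\ell_j,\qquad h=\frac a{\ell_0},\qquad \Lambda=\frac{\ell_1\delta_1}{\delta_0}.
\]
The Cauchy--Schwarz inequality gives $\delta_j>0$.
\end{notation}

The inequality $\delta_1<\delta_0$ below is essentially Koch's monotonicity theorem \cite[Theorem 3.1]{Ko}. We include a proof.

\begin{lemma}\label{lem:psi}
On $\R$ we have
\begin{gather}
\ell_j'=\ell_j\delta_j,\qquad \ell_{j+1}=u+\frac{a+j}{\ell_j},\qquad \ell_1'=\Lambda\delta_0=1-h\delta_0=a+1-h\ell_1\in(0,1),\label{eq:id1}\\
\delta_j'=\delta_j^2-\ell_{j+1}(\delta_j-\delta_{j+1}),\qquad \delta_0'=\delta_0(\Lambda-\ell_0),\qquad \delta_1'=h(\delta_0-\delta_1)-\delta_1^2,\label{eq:id2}\\
\frac a{a+1}<\frac{\delta_1}{\delta_0}<1,\qquad h(\delta_0-\delta_1)<2\delta_1^2.\label{eq:ineq}
\end{gather}
\end{lemma}

\begin{proof}
The first two identities follow from the definition and from $\psi^{(j+2)}=u\psi^{(j+1)}+(a+j)\psi^{(j)}$. In particular $h=\ell_1-u$. Differentiating the second identity gives $\ell_1'=1-h\delta_0$ and $\ell_2'=1-(h+\delta_1)\delta_1$. Together with $\delta_j'=\ell_{j+1}'-\ell_j'$, this yields the rest of \eqref{eq:id1} and \eqref{eq:id2}.

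As $u\to-\infty$ we have $\psi^{(j)}(u)\sim\Gamma(a+j)|u|^{-a-j}$, so $|u|\delta_j\to1$. The function $f=\delta_0-\delta_1$ satisfies $f'=\delta_0^2+\delta_1^2-(\ell_1+h)f$, so $f'>0$ wherever $f\le0$. If $f(u_0)\le0$, then $f$ is strictly increasing on $(-\infty,u_0]$, which contradicts $f(-\infty)=0$. Thus $\delta_1<\delta_0$. Replacing $a$ by $a+1$ gives $\delta_2<\delta_1$, that is, $\delta_1'<\delta_1^2$. This is the last inequality in \eqref{eq:ineq}.

Now let $f=\delta_1/\delta_0$. Wherever $f\le a/(a+1)$,
\[
(\log f)'=h\Big(\frac1f-1\Big)-\delta_1+\ell_0-f\ell_1\ge\Big(\frac1{\ell_0}-\delta_1\Big)+\Big(\ell_0-\frac{a\ell_1}{a+1}\Big)>0,
\]
because $\ell_0\delta_1<\ell_1'<1$ and $h\ell_1<a+1$. Since $f(-\infty)=1$, the same argument gives $f>a/(a+1)$.
\end{proof}

\begin{notation}
A \emph{level} $\xi\in[y_1,q]$ stands for the capacity of the smallest players. Set
\[
\xi_i=y_i\vee\xi,\qquad Q(\xi)=\sum_i\xi_i,\qquad r(\xi)=\#\{i:y_i<\xi\}.
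\]
For a function $F$ of the level, set
\[
\bar u=F+\kappa+Q,\qquad \omega=(a+1)F-\ell_1(\bar u),\qquad z=\omega-\xi,\qquad p=P(F,Q)=b\big(h(\bar u)+\omega\big).
\]
In formulas that involve only the level, $\ell_j,\delta_j,h,\Lambda$ and $\ell_1'$ are evaluated at $\bar u$.
\end{notation}

The free boundary is the continuous, piecewise $C^1$ solution of
\begin{equation}\label{eq:ode}
A\,F'(\xi)=B\quad\text{on }(y_1,q),\qquad z(q)=0,
\end{equation}
where
\[
A=h\ell_1-z\Lambda,\qquad B=(r+1)\ell_1'+(r-1)\xi\delta_0+z\big(r(\Lambda-\ell_0)-\delta_0\big).
\]

\begin{proposition}\label{prop:ode}
For all parameters, \eqref{eq:ode} has a unique solution. Its derivative lies between two positive constants, and on $[y_1,q]$
\[
F>0,\qquad 0<\omega\le q,\qquad z<\bar z:=h\delta_0/\delta_1 .
\]
\end{proposition}

\begin{proof}
Since $0<\ell_1'<1$, the condition $z(q)=0$ determines $s^*=F(q)$ uniquely. Note that $A=\Lambda(\bar z-z)$.

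\emph{Step 1 ($B>0$ if $r\ge1$ and $-\xi\le z\le\bar z$).} Write $B=B_1+(r-1)B_2$ with
\[
B_1=2\ell_1'-z(\ell_1-\Lambda),\qquad B_2=\ell_1'+\xi\delta_0+z(\Lambda-\ell_0).
\]
By \eqref{eq:ineq}, $\Lambda<\ell_1$ and
\[
B_1\ge2\ell_1'-\bar z(\ell_1-\Lambda)=\frac{\ell_1}{\delta_1}\big(2\delta_1^2-h(\delta_0-\delta_1)\big)>0.
\]
The expression $B_2$ is affine in $z$. At $z=-\xi$ it equals $\ell_1'+\xi(\ell_1-\Lambda)>0$. At $z=\bar z$ it equals $\xi\delta_0+a+1-a\delta_0/\delta_1>0$.

\emph{Step 2 (a linear form of the equation).} Let $n=bz/\delta_0$ and $v=\xi p+n$. We have $\bar u'=F'+r$, $p'=F'-br$ and $z'=h\ell_1F'-r\ell_1'-1$. Hence
\[
a\delta_0\big(n'-\ell_0nF'+p-br\xi\big)=z'-z(\Lambda-\ell_0)(F'+r)-\ell_0zF'+\delta_0(h+z+\xi-r\xi)=AF'-B .
\]
Since $\ell_0p=1+b\ell_0\omega$, along a solution we get
\begin{equation}\label{eq:nv}
n'=\ell_0nF'-p+br\xi,\qquad v'=\ell_0(v-b\omega\xi)F',\qquad v=b\big(\omega(\xi+1/\delta_0)-\xi\Lambda\big).
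\end{equation}
The last identity uses $1/\delta_0-h=\Lambda$.

\emph{Step 3 (continuation).} Take $s=F$ as the independent variable. Solve $d\xi/ds=A/B$ backwards from $(s^*,q)$, updating $r$ whenever $\xi$ meets some $y_i$, as long as $\omega>0$, $A>0$ and $\xi>y_1$. The first inequality forces $s>0$. By Step 1 and compactness, the solution reaches a point $s_0$ where one of the three inequalities becomes an equality.

On $[s_0,s^*]$ we have $dv/ds\le\ell_0v$, and $v=qp>0$ at $s^*$. So $v>0$ at $s_0$, and the last identity in \eqref{eq:nv} gives $\omega>0$ there. Next, as a function of $u$,
\[
(\log\bar z)'=\Lambda-\ell_1-\frac{h(\delta_0-\delta_1)}{\delta_1}+\delta_1<\delta_1,\qquad\text{so}\qquad \bar z'<h\delta_0<h\ell_1 .
\]
If $A=0$ at $s_0$, then $d\xi/ds=0$ and $\frac d{ds}(\bar z-z)=\bar z'-h\ell_1<0$ there. This is impossible, since $\bar z-z$ vanishes at $s_0$ and is positive to its right. Hence $\xi(s_0)=y_1$, and $A$ and $B$ are positive on the whole closed interval. The inverse function is $F$. It is unique because $B/A$ is locally Lipschitz in $F$ along it.

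\emph{Step 4 ($\omega\le q$).} We have $A\omega'=h\ell_1B-r\ell_1'A$. The right side is affine in $z$. It equals $h\ell_1(\ell_1'+(r-1)\xi\delta_0)>0$ at $z=0$, and $h\ell_1B>0$ at $z=\bar z$. So $\omega$ is increasing wherever $\omega\ge\xi$. As $\omega(q)=q$, it never exceeds $q$.
\end{proof}

\subsection{Verification}

Extend $F^{-1}$ by $y_1$ below $F(y_1)$ and by $q$ above $F(q)$. The \emph{record profile} is
\begin{equation}\label{eq:record}
\widehat Y^i_t=y_i\vee\Xi_t,\qquad \Xi_t=F^{-1}\Big(\max_{0\le s\le t}X_s\Big).
\end{equation}

\begin{theorem}[Existence]\label{th:exist}
\begin{itemize}
\item[(i)] The record profile is a Nash equilibrium for every $x_0$ provided that
\begin{equation}\label{eq:cond}
\omega(\xi)\le\Lambda(\bar u(\xi))\qquad\text{for all }\xi\in[y_1,y_N).
\end{equation}
This holds for all parameters if $y_1=y_N$. It holds for all initial capacities if $q\le\inf_{u>\kappa}\Lambda(u)$, and in particular if $q\le a\ell_1(\kappa)/(a+1)$.
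\item[(ii)] Suppose that the solution of \eqref{eq:ode} for zero initial capacities has $\omega>\Lambda(\bar u)$ at a level $\bar y\in(0,q)$. If $y_N=\bar y$ and $y_N-y_1>0$ is small enough, the record profile is not a Nash equilibrium for $x_0=F(y_1)$.
\end{itemize}
\end{theorem}

Case (ii) does occur. Given $u_0$ and $q>\Lambda(u_0)$, choose $\kappa$ so that $\bar u(q)=u_0$, and take $\bar y$ close to $q$.

The proof rests on a test function that is \emph{linear} in the deviator's capacity. We first build its two coefficients. Let
\[
\cL=\p_{xx}-(x+\kappa+Q(\xi))\p_x,\qquad \cD=\{(x,\xi)\in\R\times[y_1,q]:x\le F(\xi)\text{ or }\xi=q\}.
\]
The pair $(X,\Xi)$ always lies in $\cD$, and $\Xi$ is continuous and increases only when $X=F(\Xi)$. Let $v_i$ solve
\begin{equation}\label{eq:vi}
v_i'=\ell_0(v_i-b\omega\xi_i)F',\qquad v_i(q)=qp(q).
\end{equation}
Set $n_i=v_i-\xi_ip$ and $m_i=n_i/\psi(\bar u)$. By \eqref{eq:nv}, $v_1=v$ and $n_1=n$. With $u=x+\kappa+Q(\xi)$, define on $\cD$
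\[
U_i(x,\xi)=\xi_iP(x,Q)+m_i\psi(u),\qquad S_i=(a+1)x-\p_xU_i .
\]
For $x\le F(\xi)$ define
\[
\lambda_i(x,\xi)=P(x,Q)-b\xi_i+m_i\psi'(u)-\frac{p-b\xi_i+n_i\ell_0(\bar u)}{\psi(\bar u)}\,\psi(u),
\]
which vanishes at $x=F(\xi)$. Set $\lambda_i(x,q)=0$ for $x>F(q)$. Finally, let
\[
e_i(\xi)=\p_x\lambda_i(F(\xi)-,\xi),\qquad g(x)=\big((a+1)x-q\big)\mathbf 1_{\{x>F(q)\}} .
\]
Note that $g(x)\ge\ell_1(\kappa)>0$ for $x>F(q)$.

\begin{lemma}\label{lem:mult}
The derivatives $\p_xU_i$ and $\p_x\lambda_i$ are bounded and continuous on $\cD$, and
\begin{gather}
(\cL-a)U_i=-(a+1)x\xi_i,\qquad (\cL-a)\lambda_i=g-S_i,\label{eq:pde}\\
\p_\xi U_i=0\quad\text{and}\quad\p_\xi\lambda_i=-e_iF'\qquad\text{at }x=F(\xi),\label{eq:bc}\\
e_i=\ell_0\delta_0\big(v_i-v_1+b(\xi_i-\xi)(\Lambda-\omega)\big).\label{eq:ei}
\end{gather}
In particular $e_i=0$ on $[y_i,q]$. If \eqref{eq:cond} holds, then $e_i\ge0$, and $\p_x\lambda_i\ge0\ge\lambda_i$ on $\cD$.
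\end{lemma}

\begin{proof}
The equations \eqref{eq:pde} follow from $(\cL-a)P=-(a+1)x$, $(\cL-a)\psi=0$, $(\cL-a)\psi'=\psi'$ and $m_i(q)=0$. At $x=F(\xi)$ we have $U_i=v_i$, $\p_xU_i=\ell_0(v_i-b\omega\xi_i)$ and $\lambda_i=0$. Differentiating along the boundary gives \eqref{eq:bc}.

A direct computation gives $e_i=\ell_0(b(\xi_i-\omega)+\delta_0n_i)$. Thus $e_1=0$, and subtracting $e_1$ gives \eqref{eq:ei}. On $[y_i,q]$ we have $v_i=v_1$, so $e_i=0$ there. In particular $\p_x\lambda_i(\cdot,q)$ is continuous at $F(q)$. The derivatives are bounded because $\psi'$ and $\psi''$ are bounded on left half-lines.

Assume \eqref{eq:cond}. Since $\omega>0$, \eqref{eq:vi} gives $v_i\ge v_1$, so $e_i\ge0$. For $\xi<y_i$,
\[
(n_i-n_1)'=\ell_0(n_i-n_1)F'+p+br(y_i-\xi).
\]
As $p>0$ and $n_i=n_1$ on $[y_i,q]$, we get $n_i\le n_1$. Now, for $x<F(\xi)$,
\begin{equation}\label{eq:mono}
\p_x\Big(\frac{\p_x\lambda_i}{\psi'(u)}\Big)=-\frac{\ell_1(u)}{\psi'(u)}\big(1-m_i\psi'(u)\delta_1(u)\big).
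\end{equation}
The positive function $\psi'\delta_1$ is increasing, since its derivative is $\psi'\ell_2\delta_2$. At the boundary, $m_i\psi'\delta_1\le n_1\ell_0\delta_1=z/\bar z<1$. Hence \eqref{eq:mono} is negative. As $e_i\ge0$, this gives $\p_x\lambda_i\ge0$, and then $\lambda_i\le0$.
\end{proof}

We write $\langle f_1,f_2\rangle=\E\int_0^\infty e^{-at}f_{1,t}f_{2,t}\,dt$ and $\|f\|^2=\langle f,f\rangle$. Inside stochastic formulas, functions on $\cD$ are evaluated at $(X_t,\Xi_t)$.

\begin{lemma}[It\^o identities]\label{lem:ito}
Let $Y$ be any profile of controls, with price $X$. Set $\Xi_{0-}=\Xi_0$, $\eta^i=Y^i-y_i\vee\Xi$, $H=\sum_j\eta^j$, and
\[
dK^i=-\lambda_i\,dY^i-\eta^ig(X)\,dt+\eta^ie_i(\Xi)\,dF(\Xi),\qquad \cK_i=\E\int_{[0,\infty)}e^{-at}dK^i_t .
\]
Then
\begin{equation}\label{eq:dual}
\langle S_i+H\p_x\lambda_i,\eta^i\rangle=-\cK_i .
\end{equation}
The process $G^i=U_i+\lambda_i\eta^i$ satisfies $G^i_{0-}=U_i(x_0,\Xi_0)$ and
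\begin{equation}\label{eq:G}
dG^i=\big(aG^i-(a+1)XY^i-\varrho^i\big)dt-dK^i+\sqrt2\,(\p_xU_i+\eta^i\p_x\lambda_i)\,dW,
\end{equation}
where $\varrho^i=(H-\eta^i)\p_xU_i+\eta^iH\p_x\lambda_i$. Under \eqref{eq:cond}, each of the three terms of $dK^i$ is nonnegative.
\end{lemma}

\begin{proof}
The drift of $X$ is $-(X+\kappa+Q(\Xi)+H)$. The functions $U_i$ and $\lambda_i$ are Lipschitz and piecewise $C^1$ in $\xi$. In $x$ they are smooth, except that $\p_{xx}\lambda_i(\cdot,q)$ jumps at $F(q)$. So It\^o's formula applies. Using \eqref{eq:pde}, \eqref{eq:bc} and $\lambda_i\,d\Xi=0$, we get
\begin{align*}
dU_i&=\big(aU_i-(a+1)X(Y^i-\eta^i)-H\p_xU_i\big)dt+\sqrt2\,\p_xU_i\,dW,\\
d(\lambda_i\eta^i)&=\big(a\lambda_i\eta^i-\eta^i(S_i+H\p_x\lambda_i)\big)dt-dK^i+\sqrt2\,\eta^i\p_x\lambda_i\,dW.
\end{align*}
At time $0-$ we have $\lambda_i\eta^i=0$. Indeed, either $\Xi_0=y_1$ and $\eta^i_{0-}=0$, or $x_0\ge F(\Xi_0)$ and $\lambda_i=0$. Discounting the second line and taking expectations gives \eqref{eq:dual}. Adding the two lines gives \eqref{eq:G}.

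For the signs, recall that $\lambda_i\le0$. If $g(X)>0$, then $\Xi=q$ and $\eta^i\le0$. If $e_i(\Xi)>0$, then $\Xi<y_i$ and $\eta^i\ge0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:exist}]
If only Player $i$ deviates from \eqref{eq:record}, then $H=\eta^i$, and \eqref{eq:G} gives
\begin{equation}\label{eq:loss}
J_i=U_i(x_0,F^{-1}(x_0))-\cK_i-\langle\eta^i\p_x\lambda_i,\eta^i\rangle .
\end{equation}

(i) Under \eqref{eq:cond} the two subtracted terms are nonnegative, and they vanish for $Y^i=\widehat Y^i$. The sufficient conditions follow from $\omega\le q$, $\bar u>\kappa$ and $\Lambda>a\ell_1/(a+1)$.

(ii) On $[\bar y,q]$ the boundary coincides with the one for zero initial capacities. For $y_1$ close to $\bar y$, equation \eqref{eq:ode} bounds $F'$ on $[y_1,\bar y]$, uniformly in $y_1,\dots,y_{N-1}$. By \eqref{eq:vi}, $v_N-v_1=O((\bar y-\xi)^2)$. So \eqref{eq:ei} gives $e_N<0$ on $[y_1,\bar y)$.

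Let Player $N$ use $(\bar y+\eps)\vee\Xi$ with $0<\eps<q-\bar y$. This strategy installs only when $X=F(\Xi)$. Also $0\le\eta^N\le\eps$, with $\eta^N=\eps$ while $\Xi<\bar y$ and $\eta^N=0$ when $\Xi=q$. Hence
\[
\cK_N=\eps\,\E\int_0^\infty e^{-at}e_N(\Xi_t)\,dF(\Xi_t)\le-c_0\eps .
\]
Here $c_0>0$ does not depend on $\eps$, because $X$ dominates the OU process with $\bar Y\equiv Nq$ and so reaches each record no later than that process. The last term in \eqref{eq:loss} is $O(\eps^2)$, so the deviation is profitable for small $\eps$.
\end{proof}

\section{Uniqueness under weak price impact}\label{sec:unique}

The number $Nq=\beta\theta\sqrt{2k}/\sigma$ is the largest possible price impact, measured in stationary standard deviations of the price.

\begin{theorem}[Uniqueness]\label{th:unique}
For every $a>0$ and $\kappa\in\R$ there is $\eps_0>0$, independent of $N$, with the following property. If $Nq\le\eps_0$, then for all initial prices and capacities the record profile is a Nash equilibrium, and every Nash equilibrium coincides with it a.s.
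\end{theorem}

We need two necessary conditions. Let $Y$ be a Nash equilibrium, work under $\Pb^Y$, and set
\[
V^i_t=(a+1)\,\E\Big[\int_t^\infty e^{-a(s-t)}X_sY^i_s\,ds\,\Big|\,\cF_t\Big].
\]
Then $|V^i|\le C(1+|X|)$, and martingale representation gives a process $Z^i$ such that
\begin{equation}\label{eq:V}
dV^i=\big(aV^i-(a+1)XY^i\big)dt+\sqrt2\,Z^i\,dW .
\end{equation}
It\^o's formula for $e^{-at}(V^i)^2$ shows that $\|Z^i\|<\infty$.

\begin{lemma}\label{lem:nec}
For every strategy $\tilde Y^i$ of Player $i$,
\begin{equation}\label{eq:foc}
\langle(a+1)X-Z^i,\tilde Y^i-Y^i\rangle\le0 .
\end{equation}
Moreover, a.s.\ for all $t\ge0$,
\begin{equation}\label{eq:secure}
V^i_t\ge\max\{Y^i_tX_t,\,qX_t\}-bq(|\kappa|+Nq).
\end{equation}
\end{lemma}

\begin{proof}
Let $\gamma=\tilde Y^i-Y^i$. For $\eps\in(0,1)$, the process $Y^i+\eps\gamma$ is a strategy. Let $Y^\eps$ be the resulting profile, and $\mathcal E^\eps_t$ the density of its law with respect to $\Pb^Y$ on $\cF_t$. Since $|\gamma|\le q$, we have $\E(\mathcal E^\eps_t-1)^2\le e^{\eps^2q^2t/2}-1$. Under the new law $\sqrt2\,W$ has drift $-\eps\gamma$. For $\eps^2q^2<a$, \eqref{eq:V} therefore gives
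\[
0\ge J_i(Y^\eps)-J_i(Y)=\eps\,\big\langle(a+1)X-Z^i,\ \mathcal E^\eps\gamma\big\rangle .
\]
As $\|\mathcal E^\eps-1\|\to0$, dividing by $\eps$ and letting $\eps\to0$ proves \eqref{eq:foc}.

Fix $t$ and an event in $\cF_t$. On this event let Player $i$ hold the capacity $y'$ from time $t$ on, where $y'=Y^i_t$ or $y'=q$. This changes neither the law on $\cF_t$ nor the law off the event. On the event, by \eqref{eq:model}, the continuation payoff becomes
\[
y'\Big(X_t-\E'\Big[\int_t^\infty e^{-a(s-t)}(\kappa+\bar Y_s)\,ds\,\Big|\,\cF_t\Big]\Big)\ge y'X_t-bq(|\kappa|+Nq),
\]
where $\E'$ and $\bar Y$ refer to the modified profile. The deviation is unprofitable for every such event, so \eqref{eq:secure} holds a.s.\ for each $t$. Right-continuity gives it for all $t$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:unique}]
Write $\eps=Nq\le1$. The positive constants $C$ and $c_0$ depend only on $a$ and $\kappa$. For small $\eps$, condition \eqref{eq:cond} holds, so the record profile is an equilibrium. Let $Y$ be any equilibrium. We use the notation of Lemma \ref{lem:ito}, and we must show that $\cN:=\sum_i\|\eta^i\|^2=0$. Put $\cK=\sum_i\cK_i$.

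\emph{Step 1 (uniform bounds).} From $0<\omega\le q$ and $\ell_1'<1$ we get $0<aF\le\ell_1(\kappa)+2$. So $\bar u$ stays in a fixed compact set. By \eqref{eq:vi}, $|v_i|\le Cq$, and hence $|m_i|\le Cq$. Therefore, on $\cD$,
\begin{equation}\label{eq:bounds}
|\p_xU_i|\le Cq,\qquad 0\le\p_x\lambda_i\le C,\qquad |\p_x\lambda_i-\p_x\lambda_1|\le Cq,\qquad |U_i-\xi_ix|\le Cq .
\end{equation}
Also $|\lambda_i-x|\le C$ for $x\le F(\xi)$. For small $\eps$ we have $m_i\psi'\delta_1\le1/2$ in \eqref{eq:mono}. Integrating it gives $\p_x\lambda_i\ge\frac12(1-\psi'(u)/\psi'(\bar u))$. With $\vartheta=F(\xi)-x\ge0$, it follows that
\begin{equation}\label{eq:lower}
\p_x\lambda_i\ge c_0(\vartheta\wedge1),\qquad -\lambda_i\ge c_0(\vartheta\wedge1)^2 .
\end{equation}

\emph{Step 2 (a Poincar\'e inequality).} The weight $\p_x\lambda_i$ may vanish on the free boundary. We claim that nevertheless
\begin{equation}\label{eq:poincare}
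\|\eta^i\|^2\le C\langle\eta^i\p_x\lambda_i,\eta^i\rangle+Cq\,\cK_i .
\end{equation}
Let $\vartheta_t=F(\Xi_t)-X_t$ and $\chi(\vartheta)=\vartheta_+^2/(1+\vartheta_+^2)$. Apply It\^o's formula to $e^{-at}\chi(\vartheta_t)(\eta^i_t)^2$. This process vanishes at time $0-$, and the $d\Xi$ terms vanish because $\chi(0)=\chi'(0)=0$. Where $\chi(\vartheta_t)>0$ we have $d(\eta^i)^2\ge-2q\,dY^i$. Hence
\[
\big\langle\chi''+(X+\kappa+\bar Y)\chi'-a\chi,\ (\eta^i)^2\big\rangle\le2q\,\E\int_{[0,\infty)}e^{-at}\chi(\vartheta_t)\,dY^i_t\le Cq\,\cK_i ,
\]
where the last step uses \eqref{eq:lower}.

The first factor on the left vanishes for $\vartheta<0$. For $\vartheta>0$ it is at least $2-C(\vartheta\wedge1)\ge2-C\p_x\lambda_i$, because $|X+\kappa+\bar Y|\le C+\vartheta$. This bounds the part of $\|\eta^i\|^2$ on $\{\vartheta>0\}$ as claimed. On $\{\vartheta<0\}$ we have $\Xi=q$ and $(\eta^i)^2\le-Cq\,\eta^ig(X)$, which contributes at most $Cq\,\cK_i$. The set $\{t:\vartheta_t=0\}$ is Lebesgue null by the occupation formula. This proves \eqref{eq:poincare}.

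\emph{Step 3 (the incentives that path dependence can create).} Let
\[
D^i=V^i-G^i,\qquad \zeta^i=Z^i-\p_xU_i-\eta^i\p_x\lambda_i .
\]
By \eqref{eq:G} and \eqref{eq:V},
\[
dD^i=(aD^i+\varrho^i)\,dt+dK^i+\sqrt2\,\zeta^i\,dW .
\]
By Step 1, $G^i\le Y^iX+Cq$ if $X\le F(\Xi)$, and $G^i\le qX+Cq$ otherwise. So \eqref{eq:secure} gives $D^i\ge-Cq$. It\^o's formula for $e^{-at}(D^i)^2$ on $(0,\infty)$ yields
\[
a\|D^i\|^2+2\langle D^i,\varrho^i\rangle+2\|\zeta^i\|^2\le-\E\int_{(0,\infty)}e^{-at}(D^i_{t-}+D^i_t)\,dK^i_t\le Cq\,\cK_i .
\]
Thus $2\|\zeta^i\|^2\le b\|\varrho^i\|^2+Cq\,\cK_i$. By \eqref{eq:bounds} and $|H|\le\eps$, we have $|\varrho^i|\le Cq\sum_j|\eta^j|+C\eps|\eta^i|$. Therefore
\begin{equation}\label{eq:zeta}
\sum_i\|\zeta^i\|^2\le C\eps^2\cN+C\eps\cK .
\end{equation}

\emph{Step 4 (conclusion).} Taking $\tilde Y^i=\widehat Y^i$ in \eqref{eq:foc} gives $\langle S_i-\eta^i\p_x\lambda_i-\zeta^i,\eta^i\rangle\ge0$. By \eqref{eq:dual},
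\[
\cK_i+\langle\eta^i\p_x\lambda_i,\eta^i\rangle+\langle H\p_x\lambda_i,\eta^i\rangle\le\|\zeta^i\|\,\|\eta^i\| .
\]
Sum over $i$. By \eqref{eq:bounds},
\[
\sum_i\langle H\p_x\lambda_i,\eta^i\rangle\ge\langle H\p_x\lambda_1,H\rangle-CNq\,\cN\ge-C\eps\cN .
\]
By \eqref{eq:zeta}, $\sum_i\|\zeta^i\|\|\eta^i\|\le\frac12\cK+C\eps\cN$. Hence
\[
\tfrac12\cK+\sum_i\langle\eta^i\p_x\lambda_i,\eta^i\rangle\le C\eps\cN .
\]
Now \eqref{eq:poincare} gives $\cN\le C\eps\cN$, so $\cN=0$ for small $\eps$. By right-continuity, $Y=\widehat Y$ a.s.
\end{proof}

\section{Collusion under fast mean reversion}\label{sec:collusion}

We now let $a\to0$ with $N,\kappa,q$ and the initial state fixed. In the original variables this means $k\to\infty$, with $\sigma^2/k$ and the other parameters fixed. Assume $\kappa<0$, that is, $\mu>\rho c$. If every player holds $\xi$ forever, each earns the long-run flow
\[
\pi(\xi)=\xi(-\kappa-N\xi).
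\]
The cartel capacity per player is $-\kappa/(2N)$, and the static Cournot capacity is $-\kappa/(N+1)$. Set $y^*=\min\{q,-\kappa/(N+1)\}$.

\begin{theorem}[Collusion]\label{th:collusion}
Let $\kappa<0$, and let all players start from the same capacity $y<y^*$, where $\pi(y)>\pi(y^*)$.
\begin{itemize}
\item[(i)] In the record equilibrium, $\limsup_{a\to0}aJ_i\le\pi(y^*)$.
\item[(ii)] For every $\eps>0$ and all sufficiently small $a$, there is a symmetric Nash equilibrium with $aJ_i\ge\pi(y)-\eps$.
\item[(iii)] If $y=-\kappa/(2N)<q$, the hypotheses hold and the equilibria in (ii) are asymptotically Pareto optimal, in the sense that $\limsup_{a\to0}\sup_Y a\sum_iJ_i(Y)\le N\pi(y)$.
\end{itemize}
\end{theorem}

Let $\varphi(u)=e^{-u^2/2}$ and $\Psi(u)=\int_0^u ds/\varphi(s)$. For $u\ge0$ we have the elementary bounds
\begin{equation}\label{eq:gauss}
\varphi(u)\Psi(u)\le C,\qquad \int_0^u\Psi\le C\Psi(u),\qquad \int_u^\infty\varphi\le C\varphi(u).
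\end{equation}
Fix $M\ge1$ and define $R$ by $a\Psi(R)=M$, so that $R\to\infty$ as $a\to0$. Let $\bar x=-\kappa-Ny>0$, and let $\tau$ be the exit time of $X$ from the interval
\[
I=(\bar x-R,\ \bar x+2R).
\]
The equilibrium in (ii) is
\begin{equation}\label{eq:trigger}
Y^i_t=y\quad(t<\tau),\qquad Y^i_t=F^{-1}\Big(\max_{\tau\le s\le t}X_s\Big)\quad(t\ge\tau).
\end{equation}
A secret installation makes the lower exit more likely, and this deters it. The upper exit ends the agreement before the price becomes too tempting.

Write $U(x)=U_1(x,F^{-1}(x))$ for the payoff of the record equilibrium started at price $x$. In this section $a\le1$. Constants do not depend on $a$, but may depend on $M$ unless stated otherwise.

\begin{lemma}\label{lem:patient}
The quantity $aU(x_0)$ is bounded, and parts (i) and (iii) of Theorem \ref{th:collusion} hold. For small $a$ we have $|U'|\le e^{CR}$ on $I$.
\end{lemma}

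\begin{proof}
\emph{Step 1 (payoffs).} For any profile, It\^o's formula for $e^{-at}X\bar Y$ gives
\[
\sum_iJ_i=N\,\E\int_0^\infty e^{-at}\pi(\bar Y_t/N)\,dt+Nyx_0+\E\int_{[0,\infty)}e^{-at}X_t\,d\bar Y_t .
\]
By \eqref{eq:moment} the last term is $O(a^{-1/2})$. So $aU(x_0)$ is bounded. Part (iii) follows because $\pi$ has its strict maximum at $-\kappa/(2N)<-\kappa/(N+1)$.

Let $\xi\in[y,y^*)$. The definitions give $aF=\kappa+(N+1)\xi+h+z$. Since $F>0$, we get $h+z>-\kappa-(N+1)\xi>0$. If $\bar u>0$, then $\delta_1<1/\ell_1<1/\bar u$ and $h<(a+1)/\ell_1<2/\bar u$ by \eqref{eq:id1}. Moreover $z<\bar z<h+2\delta_1$ by \eqref{eq:ineq}, so $h+z<6/\bar u$. Hence $F(\xi)$ is bounded as $a\to0$.

The time at which $\Xi$ reaches $\xi$ is therefore dominated by a finite OU hitting time whose law does not depend on $a$. This gives $\limsup aU(x_0)\le\max_{[\xi,q]}\pi$. The hypotheses and concavity imply that $\pi$ decreases on $[y^*,\infty)$. Letting $\xi\uparrow y^*$ proves (i).

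\emph{Step 2 (two bounds).} By \eqref{eq:id1} and \eqref{eq:ineq}, $1<\delta_1(2\ell_2-u)$ and $\ell_2(\ell_2-u)<a+2$. Hence
\begin{equation}\label{eq:delta}
1/\delta_1(u)\le\sqrt{u^2+12}.
\end{equation}
From $(\varphi\psi')'=a\varphi\psi$ we get $\varphi\psi'\ge a\psi(0)/2$ on $[1,\infty)$. For small $a$ it follows that
\[
\psi(2R)\ge\tfrac12a\psi(0)\big(\Psi(2R)-\Psi(1)\big)\ge e^{R^2}\psi(0).
\]
Since $\ell_0$ is increasing, $\ell_0\ge R/2\ge Nq+1$ on $[2R,\infty)$.

\emph{Step 3 (slope).} By \eqref{eq:bc}, $|U'(x)|\le q+|n|\ell_0$, evaluated at the level $F^{-1}(x)$. As $F(y)$ is bounded, it suffices to bound $|n|\ell_0$ at levels with $s=F(\xi)\le\bar x+2R$. If $n\ge0$, then $n\ell_0<1/\delta_1\le CR$, by $z<\bar z$ and \eqref{eq:delta}.

Where $n<0$ we have $B\ge B_1\ge\ell_1'$. So \eqref{eq:nv} gives
\[
\frac{dn}{ds}\le\ell_0n+bNq\frac A{\ell_1'}=(\ell_0-Nq)\,n+\frac{Nq}{\ell_0\delta_1}.
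\]
Integrate up to the next zero of $n$, which exists because $n(q)=0$. Since $\ell_0$ increases with $s$,
\[
-n\ell_0\le Nq\int_s^{F(q)}\exp\Big(-\int_s^{s'}(\ell_0-Nq)\Big)\frac{ds'}{\delta_1}.
\]
By Step 2 the exponent is at most $CR-(s'-s)$, and $1/\delta_1\le CR+s'-s$. The integral is therefore at most $e^{CR}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:collusion}]
It remains to prove (ii).

\emph{Step 1 (reduction).} For $\eta\in[0,q-y]$, let $w(\cdot,\eta)$ solve
\[
w_{xx}-(x-\bar x+\eta)w_x-aw+(a+1)(x+\eta)(y+\eta)=0\quad\text{on }I,\qquad w=U\quad\text{on }\p I .
\]
This function is smooth in $(x,\eta)$, and $w(x_0,0)$ is the payoff of \eqref{eq:trigger}. Suppose that $w_\eta\le0$, and let one player deviate to $y+\eta_t$. By \eqref{eq:loss}, applied from time $\tau$, the deviator's continuation payoff at $\tau$ is at most $U(X_\tau)$. Since $x(y+\eta)\le(x+\eta)(y+\eta)$ and $\eta_t$ is nondecreasing, It\^o's formula for $e^{-at}w(X_t,\eta_t)$ bounds the total payoff by $w(x_0,0)$. It thus suffices to prove $w_\eta\le0$ and to estimate $w(x_0,0)$.

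Fix $\eta$. All estimates below are uniform in $\eta$ as $a\to0$. Put $u=x-\bar x+\eta\in[-R_1,R_2]$, where $R_1=R-\eta$ and $R_2=2R+\eta$. Then
\begin{equation}\label{eq:scales}
a\Psi(R_1)\le M,\qquad e^{CR}+\Psi(R/2)=o(\Psi(R_1)),\qquad \Psi(R_1)=o(\Psi(R_2)).
\end{equation}
We can write
\[
w=(y+\eta)\big(u+(1+b)\bar x\big)-\Phi(u),\qquad (\varphi\Phi')'=a\varphi\Phi .
\]
Let $\Delta_-=\Phi(-R_1)$ and $\Delta_+=\Phi(R_2)$. By Lemma \ref{lem:patient},
\[
|\Delta_+-\Delta_-|\le e^{CR},\qquad a\Delta_\pm=(y+\eta)\bar x-aU(x_0)+o(1).
\]
Since $y\bar x=\pi(y)>\pi(y^*)$, for small $a$ we have $c_1\le a\Delta_\pm\le C_1$, with positive constants independent of $M$. The maximum principle gives $0<a\Phi\le C_1$.

\emph{Step 2 (the flux of $\Phi$).} Let $\Theta=-\varphi\Phi'$ and $\alpha=a\Phi(0)$. Then
\begin{equation}\label{eq:flux}
-C\varphi\le\Theta'=-a\varphi\Phi<0,\qquad \Big|\int_{-R_1}^{R_2}\frac\Theta\varphi\Big|\le e^{CR}.
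\end{equation}
If $\Theta(R_2)>0$, then $\Theta(R_2)\Psi(R_2)\le e^{CR}$. In any case, therefore, $\Theta(R_2)\le o(1)$ and $\Theta\le C$. For $u\ge0$, \eqref{eq:gauss} gives $\Theta(u)\le\Theta(R_2)+C\varphi(u)$. Inserting these bounds in \eqref{eq:flux}, we get $-e^{CR}\le C\Psi(R_1)+\Theta(R_2)\Psi(R_2)+CR$. Hence
\begin{equation}\label{eq:right}
\Theta(R_2)\ge-C\,\Psi(R_1)/\Psi(R_2).
\end{equation}
So $|\Theta|\le C$ and $|\Phi(u)-\Phi(0)|\le C\Psi(|u|)$. By \eqref{eq:gauss} and $aR\to0$, we obtain $\Theta(u)=\alpha\int_u^{R_2}\varphi+o(1)$ uniformly in $u$. In particular,
\[
\alpha-o(1)\le\Theta\le3\alpha+o(1)\qquad\text{on }[-R_1,0].
\]
Now $a\Delta_-=\alpha+a\int_{-R_1}^0\Theta/\varphi$. With \eqref{eq:scales}, and with $a\Psi(R_1)=M$ when $\eta=0$, this gives
\begin{equation}\label{eq:alpha}
\alpha\ge\frac{c_1}{1+3M}-o(1)\quad\text{for all }\eta,\qquad\qquad \alpha\le\frac{C_1}M+o(1)\quad\text{for }\eta=0 .
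\end{equation}
Thus $\Theta\ge c_0>0$ on $[-R_1,0]$, and \eqref{eq:flux} forces $\Theta(R_2)<0$. So $\Phi'$ changes sign exactly once, from negative to positive. Since $(\varphi\Phi'')'=(a+1)\varphi\Phi'$, the function $\varphi\Phi''$ is smallest at that point, where $\Phi''=a\Phi>0$. Hence $\Phi$ is convex.

\emph{Step 3 (the sign of $w_\eta$).} As a function of $u$, the derivative $\lambda=w_\eta$ vanishes at both endpoints and satisfies
\[
\lambda''-u\lambda'-a\lambda=-S,\qquad S=T+\Phi',\qquad T=(a+1)(u+\bar x)+a(y+\eta).
\]
By Step 2, $S$ is increasing. Let $f$ solve $(\varphi f')'=a\varphi f$ with $f(-R_1)=0$ and $f(0)=1$. Then $f$ is increasing, and
\[
\varphi f^2\,(\lambda/f)'(u)=-\int_{-R_1}^uSf\varphi .
\]
If $\int_{-R_1}^{R_2}Sf\varphi\le0$, the right side is nonnegative for every $u$, because $S$ is increasing. Then $\lambda/f$ increases to $0$, so $\lambda\le0$. We check this one inequality.

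The flux $\Theta_f=\varphi f'$ is positive and increasing. From $f(0)=1$ we get $\Theta_f(-R_1)\le1/\Psi(R_1)$. We have $f\le1$ for $u\le0$, and $f\le1+\Theta_f(R_2)\Psi(u)$ for $u\ge0$. So
\[
\Theta_f(R_2)\le1/\Psi(R_1)+3a+CaR\,\Theta_f(R_2).
\]
By \eqref{eq:scales}, $\Theta_f\le C/\Psi(R_1)$, and hence $|f(u)-1|\le C\Psi(|u|)/\Psi(R_1)$. Together with \eqref{eq:gauss}, this gives
\[
\int_{-R_1}^{R_2}Tf\varphi\le C,\qquad f\ge\tfrac12\ \text{ on }[-R/2,0],\qquad \int_0^{R_2}f\le C\,\frac{\Psi(R_2)}{\Psi(R_1)} .
\]
We use $\Theta\ge c_0$ on $[-R_1,0]$, and $\Theta\ge\Theta(R_2)$ with \eqref{eq:right} on $[0,R_2]$. This yields
\[
\int_{-R_1}^{R_2}Sf\varphi=\int_{-R_1}^{R_2}Tf\varphi-\int_{-R_1}^{R_2}\Theta f\le C-\frac{c_0R}4,
\]
which is negative for small $a$. So \eqref{eq:trigger} is a Nash equilibrium.

\emph{Step 4 (the payoff).} By \eqref{eq:alpha},
\[
aw(x_0,0)=\pi(y)-\alpha+o(1)\ge\pi(y)-C_1/M-o(1).
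\]
Choosing $M>2C_1/\eps$ completes the proof.
\end{proof}

\section{On the HJB system with observed capacities}\label{sec:hjb}

Let $N=2$. We first identify the boundary of Section \ref{sec:exist} with the one sought in \cite{PPV}.

\begin{remark}[Smooth fit]
For $y_1<\xi<y_2<q$, the restriction of $F$ to $[\xi,q]$ is the solution of \eqref{eq:ode} for the initial state $(\xi,y_2)$. So $U_i(x,\xi)$ is the payoff of the record profile from that state, and $\p_\xi$ is the derivative in the smaller capacity. The function $\p_\xi U_1$ has the same form as $\lambda_1$ and vanishes at $x=F(\xi)$, so the two coincide. By Lemma \ref{lem:mult},
\[
\p_\xi U_1=0,\qquad \p_\xi U_2=0,\qquad \p_x\p_\xi U_1=0\qquad\text{at }x=F(\xi).
\]
In the original units these are the three smooth-fit equations of \cite[Section 4.3]{PPV}.
\end{remark}

The variational system of \cite{PPV} asks for more, since it is posed on the whole simplex $\{y_1+y_2\le2q\}$. We list what we need from their definition of an equilibrium solution $(V,F)$ \cite[Definitions 4.3 and 4.6]{PPV}, in our units. From here on $F$ denotes their boundary, the capacities are not ordered, and $\cL=\p_{xx}-(x+\kappa+y_1+y_2)\p_x$.
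\begin{itemize}
\item[(a)] $F$ is continuous and strictly increasing in both variables on $\{y_2\le y_1\}$. The function $V(x,y_1,y_2)$ is continuous, grows at most linearly in $x$, and equals $y_1P(x,2q)$ when $y_1+y_2=2q$.
\item[(b)] Let $y_1>q$ and $y_1+y_2<2q$. For $x<F(y)$ we have $(\cL-a)V+(a+1)xy_1=0$ and $\p_{y_1}V\le0$. For $x\ge F(y)$ we have $\p_{y_2}V=0$. The derivative $\p_{y_2}V$ is continuous near the graph of $F$.
\item[(c)] Let $y_2>q$ and $y_1+y_2<2q$. Then $V$ is $C^2$ in $x$, and $(\cL-a)V+(a+1)xy_1\le0$ on $\R$. For $x\ge F(y_2,y_1)$ we have $\p_{y_1}V=0$.
\end{itemize}

\begin{proposition}\label{prop:none}
For every $a>0$, $\kappa\in\R$ and $q>0$, no pair $(V,F)$ satisfies (a)--(c). Hence the variational system of \cite{PPV} has no equilibrium solution for any $\beta>0$.
\end{proposition}

\begin{proof}
Let $l=3q/2$, $s=q/2$, $x^*=F(l,s)$ and $P^*=P(x^*,2q)$. Let $\eps>0$ be small.

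By (a) and (c), $V(x^*,s-\eps,l)=sP^*$. A supersolution of linear growth dominates the payoff of not installing. So
\[
sP^*\ge(s-\eps)P(x^*,2q-\eps)=(s-\eps)(P^*+b\eps).
\]
Letting $\eps\to0$ gives $P^*\ge bs>0$.

By (b) and linear growth, for $y_2\le s$ and $x\le F(l,y_2)$ we have
\[
V(x,l,y_2)=lP(x,l+y_2)+m(y_2)\,\psi(x+\kappa+l+y_2),
\]
with $m$ continuous on $[0,s]$ and $C^1$ on $(0,s)$. At $x=F(l,y_2)$ we have $m'\psi+m\psi'=bl$, so $m'$ extends continuously to $y_2=s$. Thus $\p_{y_2}V$ extends continuously to the point $(x^*,l,s)$ within this region, and it vanishes there. With $x_\eps=F(l,s-\eps)$, it follows that
\[
V(x_\eps,l,s-\eps)=lP(x_\eps,2q)+o(\eps).
\]
On the other hand, $x_\eps<F(y_1,s-\eps)$ for $y_1>l$. So (b) gives
\[
V(x_\eps,l,s-\eps)\ge V(x_\eps,l+\eps,s-\eps)=(l+\eps)P(x_\eps,2q).
\]
Hence $P^*\le0$, a contradiction.
\end{proof}

The contradiction is a preemption effect. The last units of capacity must be profitable for the smaller producer, and the larger one would then rather take them than watch them be installed. The same force produces the competitive runs found by Bartolini \cite{Ba} under a ceiling on aggregate investment. It is absent from the record equilibrium, where a producer's installations do not depend on the rival's capacity and its share cannot be taken (Remark \ref{rem:cap}).

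\begin{thebibliography}{99}\small
\bibitem{AMP} D.~Abreu, P.~Milgrom and D.~Pearce. Information and timing in repeated partnerships. \emph{Econometrica} 59 (1991).
\bibitem{AV} A.~Awerkin and T.~Vargiolu. Optimal installation of renewable electricity sources: the case of Italy. \emph{Decis. Econ. Finance} 44 (2021).
\bibitem{BP} K.~Back and D.~Paulsen. Open-loop equilibria and perfect competition in option exercise games. \emph{Rev. Financ. Stud.} 22 (2009).
\bibitem{Ba} L.~Bartolini. Competitive runs: the case of a ceiling on aggregate investment. \emph{European Econ. Rev.} 37 (1993).
\bibitem{DF} T.~De Angelis and G.~Ferrari. Stochastic nonzero-sum games: a new connection between singular control and optimal stopping. \emph{Adv. Appl. Probab.} 50 (2018).
\bibitem{Di} J.~Dianetti. Linear-quadratic-singular stochastic differential games and applications. arXiv:2304.09033.
\bibitem{FK} C.~Fershtman and M.~I.~Kamien. Dynamic duopolistic competition with sticky prices. \emph{Econometrica} 55 (1987).
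\bibitem{GP} E.~J.~Green and R.~H.~Porter. Noncooperative collusion under imperfect price information. \emph{Econometrica} 52 (1984).
\bibitem{Gr} S.~R.~Grenadier. Option exercise games: an application to the equilibrium investment strategies of firms. \emph{Rev. Financ. Stud.} 15 (2002).
\bibitem{GX} X.~Guo and R.~Xu. Stochastic games for fuel follower problem: $N$ versus mean field game. \emph{SIAM J. Control Optim.} 57 (2019).
\bibitem{Ko} T.~Koch. Universal bounds and monotonicity properties of ratios of Hermite and parabolic cylinder functions. arXiv:1905.10274.
\bibitem{KV} T.~Koch and T.~Vargiolu. Optimal installation of solar panels with price impact: a solvable singular stochastic control problem. \emph{SIAM J. Control Optim.} 59 (2021).
\bibitem{Mi} J.~A.~Mirrlees. The theory of moral hazard and unobservable behaviour: Part I. \emph{Rev. Econ. Stud.} 66 (1999).
\bibitem{PPV} S.~Pagliarani, A.~Pesce and T.~Vargiolu. On a Nash equilibrium in a singular stochastic game between two renewable power producers with price impact. arXiv:2407.00666.
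\bibitem{Sa} Y.~Sannikov. Games with imperfectly observable actions in continuous time. \emph{Econometrica} 75 (2007).
\bibitem{SS} Y.~Sannikov and A.~Skrzypacz. Impossibility of collusion under imperfect monitoring with flexible production. \emph{Amer. Econ. Rev.} 97 (2007).
\bibitem{St1} J.-H.~Steg. Irreversible investment in oligopoly. \emph{Finance Stoch.} 16 (2012).
\bibitem{St2} J.-H.~Steg. Strategic irreversible investment. arXiv:2410.17673.
\end{thebibliography}

\end{document}
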